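# Offline Evaluation with Click Models: Which Logging Noise Removes the Cost of List Length?

Claude

*Autonomous unpublished manuscript*

## Abstract

Rankers that log data for offline evaluation are often randomized by adding noise to item scores. We ask how the law of this noise affects the variance that the item-position estimator of Li et al. saves over list-level importance sampling. The guaranteed saving is governed by the *effective length* of the logging policy, a number between $1$ and the list length $K$. We determine all noise laws whose effective length is bounded uniformly over scores, catalogs, and list lengths. They are exactly the laws that satisfy an exponential tail condition and a local Fisher information bound. Logistic and Laplace noise qualify. Gumbel noise, which generates softmax rankings, does not, and its worst-case effective length is $\Theta(\log K)$. Gaussian noise can reach $\Omega(\sqrt K)$.

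## 1 Introduction

Li et al. [1] evaluate a ranking policy by replacing the importance weight of a list with one weight for each item-position (IP) pair. They prove that this lowers the bias due to clipping. Variance is harder to compare, because the $K$ weights come from one random list. One item that moves to the top shifts every item that it passes, so all $K$ weights can be large together.

This dependence is created by the logging policy, which the designer controls. We therefore ask which ways of randomizing a ranker keep it bounded, whatever the item scores are.

We give three results.

1. We define the effective length of a logging policy and show that it replaces $K$ in the off-policy variance of the IP estimator. When it is bounded, that estimator is minimax among unbiased estimators up to a constant.
2. We characterize, among all atomless noise laws, those with bounded effective length. This is our main result.
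3. We find the exact worst-case order for softmax logging, and polynomial lower bounds for Gaussian, uniform, and Cauchy noise.

Constants in $\lesssim$ and $\asymp$ depend only on the noise law.

## 2 Setting

We use the model of [1]. A list $A=(a_1,\dots,a_K)$ consists of $K$ distinct items out of $L$. Given context $x$, a click matrix $w\in\{0,1\}^{L\times K}$ is drawn from $D(\cdot\mid x)$ and, independently, $A$ is drawn from a known logging policy $\pi(\cdot\mid x)$. The entries of $w$ may be dependent, and only the entries $w(a_k,k)$ are observed. From $n$ independent records, we estimate the expected number of clicks $V(h)$ of a policy $h\ll\pi$. For simplicity, there are finitely many contexts.

Let $h(a,k\mid x)$ be the probability that $h$ shows item $a$ at position $k$, and let

$$\rho=\frac{h(A\mid x)}{\pi(A\mid x)},\qquad \rho_k=\frac{h(a_k,k\mid x)}{\pi(a_k,k\mid x)},\qquad \chi^2=\operatorname{Var}_\pi\rho .$$

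The list estimator $\hat V_{\rm L}$ averages $\min\{\rho,M\}\sum_kw(a_k,k)$ over the records. The IP estimator $\hat V_{\rm IP}$ averages $\sum_k\min\{\rho_k,M\}\,w(a_k,k)$. Both are unbiased when $M=\infty$.

A *perturbed ranker* with noise $Z$ shows, in order, the $K$ items with the largest $s_a+Z_a$. The scores $s_a$ are arbitrary and may depend on $x$. The $Z_a$ are independent copies of an atomless variable $Z$. Gumbel noise gives the softmax, or Plackett–Luce, policy [2].

## 3 Effective Length

Fix a context. The *effective length* $C(\pi)$ is the smallest $C\ge1$ such that

$$\operatorname{Var}_\pi\sum_{k=1}^Kg(a_k,k)\le C\sum_{k=1}^K\operatorname{Var}_\pi g(a_k,k)\quad\text{for all }g. \tag{1}$$

By the Cauchy–Schwarz inequality, $C(\pi)\le K$. The next proposition explains the name.

**Proposition 3.1.** *Consider one context, a non-deterministic $\pi$, and $M=\infty$. Let the clicks be independent with common mean $\mu$. Write $C=C(\pi)$ and $\varsigma=\mu(1-\mu)$. Then for every $h$,*

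$$n\operatorname{Var}\hat V_{\rm L}=\varsigma K+(\varsigma K+\mu^2K^2)\chi^2,\qquad n\operatorname{Var}\hat V_{\rm IP}\le\varsigma K+(\varsigma C+\mu^2C^2)\chi^2 .$$

*The inequality is an equality for some $h\ne\pi$.*

*Proof.* The first formula is a direct computation. Conditioning on $A$ gives

$$n\operatorname{Var}\hat V_{\rm IP}=\varsigma K+\varsigma\sum_k\operatorname{Var}\rho_k+\mu^2\operatorname{Var}\sum_k\rho_k .$$

Let $P_k=\mathbb E[\,\cdot\mid a_k]$ act on mean-zero functions. The map $(g_k)_k\mapsto\sum_kg_k$, defined on the ranges of the $P_k$, has squared norm $C$. Its product with its adjoint is $\sum_kP_k$, so $C=\|\sum_kP_k\|$. Since $\rho_k-1=P_k(\rho-1)$,

$$\sum_k\operatorname{Var}\rho_k\le C\chi^2,\qquad\operatorname{Var}\sum_k\rho_k\le C^2\chi^2. \tag{2}$$

Both are equalities when $\rho-1$ is a small multiple of a top eigenvector. ∎

The upper bound extends to all click distributions.

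**Proposition 3.2.** *Let the effective length be at most $C$ in every context. Then for all $D$, $h$, and $M$,*

$$n\operatorname{Var}\hat V_{\rm IP}\le K^2/4+C\min\{K+C\chi^2,\ MV(h)\}.$$

*When $M=\infty$, every estimator $\hat V$ that is unbiased for all $D$ satisfies*

$$\sup_D\operatorname{Var}\hat V_{\rm IP}\le(4C+1)\sup_D\operatorname{Var}\hat V .$$

*Proof.* Given $(x,w)$, one summand of $\hat V_{\rm IP}$ has the form in (1), and its mean lies in $[0,K]$. Hence

$$n\operatorname{Var}\hat V_{\rm IP}\le K^2/4+C\sum_k\mathbb E\big[w(a_k,k)\min\{\rho_k,M\}^2\big].$$

The sum is at most $MV(h)$. It is also at most $\sum_k\mathbb E\rho_k^2$, which (2) bounds by $K+C\chi^2$.

For the second claim, we apply the Cramér–Rao inequality at $\varepsilon=0$ to two families. Independent clicks with means $\frac12+\varepsilon\,h(a,k\mid x)/\pi(a,k\mid x)$ give $n\operatorname{Var}\hat V\ge\frac14\sum_k\mathbb E\rho_k^2$. Clicks that all equal one coin with mean $\frac12+\varepsilon$ give $n\operatorname{Var}\hat V\ge K^2/4$. ∎

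## 4 Analysis

Let $C_K(Z)$ be the supremum of $C(\pi)$ over perturbed rankers with noise $Z$, taken over all $L\ge K$ and all scores. Section 4.1 states when it is bounded, and Section 4.2 treats common noise laws. The proofs are in Sections 4.3 to 4.5.

### 4.1 Bounded Effective Length

**Theorem 4.1.** *Let $Z$ be atomless with distribution function $F$. Then $\sup_KC_K(Z)<\infty$ if and only if $Z$ has a positive, locally absolutely continuous density $\varphi$ on $\mathbb R$ such that*

$$\text{(T)}\quad\inf_t\frac{\varphi(t)}{F(t)(1-F(t))}>0,\qquad\qquad\text{(S)}\quad\sup_t\int_t^{t+1}\Big(\frac{\varphi'(s)}{\varphi(s)}\Big)^2ds<\infty .$$

Condition (T) excludes tails that are heavier than exponential. Condition (S) excludes lighter tails and jumps in the density. Logistic and Laplace noise satisfy both. Under either of them, the coefficient of $\chi^2$ in Propositions 3.1 and 3.2 is a universal constant for the IP estimator, while it grows as $K^2$ for the list estimator.

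### 4.2 Common Noise Laws

Gumbel noise violates (S) in its lower tail. The cost is exactly one logarithm, regardless of the catalog size and the temperature.

**Theorem 4.2.** *For Gumbel noise and $K\ge2$, $C_K(Z)\asymp\log K$.*

**Proposition 4.3.** *For Gaussian and uniform noise, $C_K(Z)\ge\sqrt{K/2}$. For Cauchy noise, $C_K(Z)=K$.*

| Noise | Worst-case effective length |
|---|---|
| Logistic, Laplace | $\Theta(1)$ |
| Gumbel (softmax) | $\Theta(\log K)$ |
| Gaussian, uniform | at least $\sqrt{K/2}$ |
| Cauchy | $K$ |

### 4.3 Lemmas for the Upper Bounds

We view $T_a=-s_a-Z_a$ as the arrival time of item $a$. Conditions (T) and (S) are invariant under reflection, so from now on $F$ and $\varphi$ refer to $-Z$. The $k$-th arrival is item $a_k$, at time $\tau_k$, for $k\le L$. Let

$$\xi_a(t)=\mathbb 1\{T_a\le t\},\qquad N=\sum_a\xi_a,\qquad p_a=\mathbb E\xi_a,\qquad q_a=1-p_a,\qquad o_a=p_a/q_a .$$

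We usually omit the argument $t$. A subscript $-a$ means that item $a$ is left out. The density $d_a$ of $T_a$ is assumed positive and locally absolutely continuous, and we put

$$\alpha_a=\frac{d_a}{q_a},\qquad\beta_a=\frac{d_a}{p_a},\qquad r_a=\alpha_a+\beta_a=\frac{d_a}{p_aq_a}=\partial_t\log o_a .$$

In this subsection, we also assume that $r_a\ge r_0>0$ and $\beta_a\lesssim1$.

**Conditioning on the count.** Let $e_j$ be the elementary symmetric polynomials. By Newton's inequalities, $Q_j=e_j^2-e_{j+1}e_{j-1}\ge0$. For $a\neq b$,

$$\kappa^j_{ab}:=-\operatorname{Cov}(\xi_a,\xi_b\mid N=j)=\frac{o_ao_bQ_{j-1}(o_{-a,-b})}{e_j(o)^2}\ge0,\qquad\sum_{b\ne a}\kappa^j_{ab}=\operatorname{Var}(\xi_a\mid N=j). \tag{3}$$

For a given $k$, let $\tilde q_a=\mathbb P(\xi_a=0\mid N=k-1)$ and $\tilde p_a=\mathbb P(\xi_a=1\mid N=k)$. The law $\nu=\nu_{t,k}$ of $a_k$ given $\tau_k=t$ satisfies

$$\nu(a)\propto d_a\mathbb P(N_{-a}=k-1)\propto\alpha_ae_{k-1}(o_{-a})\propto\alpha_a\tilde q_a\propto\beta_a\tilde p_a. \tag{4}$$

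Since $\partial_t\tilde q_a=-\operatorname{Cov}(\xi_a,\sum_br_b\xi_b\mid N=k-1)$, up to a term that does not depend on $a$,

$$\partial_t\log\nu(a)=\partial_t\log\alpha_a-v_a,\qquad v_a=\frac1{\tilde q_a}\sum_{b\ne a}\kappa^{k-1}_{ab}(r_a-r_b). \tag{5}$$

Let $I(t,k)=\operatorname{Var}_\nu(\partial_t\log\nu)$ be the corresponding Fisher information.

**Norms.** For a bounded function $u(t,a,k)$, define

$$J(u)=\sum_ku(\tau_k,a_k,k),\qquad\|u\|^2=\mathbb EJ(u^2)=\int\mathbb E\sum_a\beta_a\xi_au(t,a,N)^2\,dt .$$

We center $g$ in (1) at each position and set it to zero for $k>K$. Then (1) reads $\operatorname{Var}J(g)\le C\|g\|^2$.

For a function $G$ of $\xi(t)$, let $G^{a,i}$ be its value with $\xi_a$ set to $i$. Let $\nabla_aG=G^{a,1}-G^{a,0}$, and

$$\mathcal E(G)=\sum_ap_aq_a\mathbb E(\nabla_aG)^2\ge\operatorname{Var}G,\qquad\|\Gamma\|_*^2=\sup_G\frac{\operatorname{Cov}(\Gamma,G)^2}{\mathcal E(G)}\le\operatorname{Var}\Gamma .$$

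**Lemma 4.4.** *Let $\Gamma_t=\sum_a\beta_a\xi_au(t,a,N)$. Then $\operatorname{Var}J(u)\lesssim\|u\|^2+\int\|\Gamma_t\|_*^2\,dt$.*

*Proof.* In reversed time, $\xi_a$ switches off at rate $\beta_a$. Just before it does, $N$ equals the rank of $a$. So $J(u)-\int\Gamma_t\,dt$ is the terminal value of a compensated counting-process integral, and its second moment is $\|u\|^2$ [3]. Square integrability holds because $\int\beta_a\xi_a\,dt$ is a standard exponential variable.

Expand $\Gamma_t$ in the orthonormal basis $\psi_U(t)=\prod_{a\in U}(\xi_a-p_a)/\sqrt{p_aq_a}$. In this basis $\mathcal E(G)=\sum_U|U|\hat G(U)^2$, and so $\|\Gamma_t\|_*^2=\sum_{U\ne\emptyset}\hat\Gamma_t(U)^2/|U|$. Distinct sets $U$ are orthogonal even at different times. For $s\le t$,

$$\mathbb E\,\psi_U(s)\psi_U(t)=\prod_{a\in U}\sqrt{o_a(s)/o_a(t)}\le e^{-r_0|U|(t-s)/2}. \tag{6}$$

The kernel $e^{-r_0|U||t|/2}$ has integral $4/(r_0|U|)$. By Young's inequality, $\operatorname{Var}\int\Gamma_t\,dt\le(4/r_0)\int\|\Gamma_t\|_*^2\,dt$. ∎

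**Lemma 4.5.** *Let $\eta(t,k)\in[0,1]$ be Lipschitz in $t$, and let $\omega=(\partial_t\eta)^2+\eta^2I$. Suppose that*

$$\int_t^{t+1}\omega(s,k(s))\,ds\le B$$

*for every $t$ and every nondecreasing path $k(\cdot)$ in $\{1,\dots,L\}$. Then $\operatorname{Var}J(\eta g)\lesssim(1+B)\|g\|^2$.*

*Proof.* Let $c(t,k)=\mathbb E_\nu g(\cdot,k)$ and $\Psi(t,k)=\mathbb E_\nu g(\cdot,k)^2$. Write $\eta g=u+\eta c$, where $u=\eta(g-c)$ and $\|u\|\le\|g\|$.

For this $u$, (4) gives $\mathbb E[\Gamma_t\mid N]=0$. With $z_a=\beta_au(t,a,k)$, (3) gives

$$\operatorname{Var}(\Gamma_t\mid N=k)=\sum_{a<b}\kappa^k_{ab}(z_a-z_b)^2\le2\sum_a\tilde p_az_a^2 .$$

Since $\beta_a\lesssim1$, Lemma 4.4 yields $\operatorname{Var}J(u)\lesssim\|g\|^2$.

It remains to bound $\operatorname{Var}J(\eta c)$. We have $\partial_tc=\operatorname{Cov}_\nu(g,\partial_t\log\nu)$, and hence $(\partial_t(\eta c))^2\le2\omega\Psi$.

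Fix all arrival times except $T_a$. As a function of $T_a=s$, the sum $J(\eta c)$ is continuous. Its derivative is $\partial_t(\eta c)$ evaluated on the nondecreasing path $k(s)=N_{-a}(s)+1$. Evaluate $\omega$ and $\Psi$ on this path. Comparing two independent copies of $T_a$, the variance over $T_a$ is at most

$$2\iint\sqrt{\omega(s)\Psi(s)\,\omega(t)\Psi(t)}\;p_a(s\wedge t)\,q_a(s\vee t)\,ds\,dt .$$

By (6) with $U=\{a\}$ and the AM–GM inequality, this is at most

$$2\int\Psi(s)p_a(s)q_a(s)\int\omega(t)e^{-r_0|t-s|/2}\,dt\,ds\lesssim B\int\Psi(s)d_a(s)\,ds .$$

The Efron–Stein inequality [4] bounds a variance by the sum of its expected one-coordinate variances. Therefore $\operatorname{Var}J(\eta c)\lesssim B\sum_k\mathbb E\Psi(\tau_k,k)=B\|g\|^2$. ∎

### 4.4 Proofs for Section 4.1

**Sufficiency.** By (S), $\log\varphi$ has uniformly bounded oscillation on unit intervals. Hence $\varphi\lesssim\min\{F,1-F\}$. Together with (T), this gives $r_a\asymp1$ and $|\partial_t\log(p_aq_a)|\lesssim1$. Define

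$$m=\sum_ap_a,\qquad\sigma^2=\sum_ap_aq_a,\qquad\Delta(t,k)=\frac{|k-m|+3}{\sigma^2}.$$

Let $\eta$ equal $1$ for $\Delta\le1/4$ and $0$ for $\Delta\ge1/2$, and be linear in $\Delta$ in between. Since $|\partial_tm|+|\partial_t\sigma^2|\lesssim\sigma^2$, we have $|\partial_t\eta|\lesssim1$. We bound the variances of $J(\eta g)$ and $J((1-\eta)g)$ separately.

*Step 1: typical ranks.* Suppose that $\Delta\le1/2$. Fix $a\neq b$ and let $N'=N-\xi_a-\xi_b$. Multiplying all odds by $2$ raises the mean of $N'$ by at least $\frac12\operatorname{Var}N'$, to at least $k+3/4$. Multiplying them by $1/2$ lowers it by at least $\frac12\operatorname{Var}N'$, to at most $k-11/4$.

A sum of independent Bernoulli variables is unimodal, with its modes within $1$ of its mean [5]. Applied to the two tilted laws, this gives

$$\tfrac12\le\mathbb P(N'=k-1)/\mathbb P(N'=k-2)\le2 .$$

Both $\mathbb P(N_{-a}=k-1)$ and $\mathbb P(N_{-b}=k-1)$ are convex combinations of these two probabilities. So (4) implies $\nu(a)\lesssim p_aq_a/\sigma^2$.

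In (5), $|v_a|\le\max_br_b$ by (3), and $\partial_t\log\alpha_a=d_a'/d_a+\alpha_a$. It follows that

$$\omega(t,k)\lesssim1+\sum_a\frac{p_aq_a}{\sigma^2}\Big(\frac{d_a'}{d_a}\Big)^2 .$$

The right side does not depend on $k$. Its weights sum to one and change by bounded factors on a unit interval. By (S), Lemma 4.5 applies with $B\lesssim1$.

*Step 2: atypical ranks.* Let $u=(1-\eta)g$ and $Y=\sum_aq_a\xi_a$. We claim that every mean-zero function $G$ of $\xi(t)$ satisfies

$$\mathbb E\big[YG^2\,\mathbb 1\{\Delta(t,N)>1/4\}\big]\lesssim\mathcal E(G). \tag{7}$$

Since $\beta_a\lesssim q_a$, (7) and the Cauchy–Schwarz inequality give $\|\Gamma_t\|_*^2\lesssim\mathbb E\sum_a\beta_a\xi_au^2$. Lemma 4.4 then gives $\operatorname{Var}J(u)\lesssim\|g\|^2$, as required.

To prove (7), take any function $H$ of $\xi(t)$ and put $b_i^2=\sum_ap_aq_a\mathbb E(H^{a,i})^2$. Then

$$\mathbb E[YH^2]=b_1^2,\qquad\mathbb E[(N-m)H^2]=b_1^2-b_0^2 .$$

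By the triangle inequality,

$$b_i\le\sigma\|H\|_2+\sqrt{\mathcal E(H)},\qquad|b_1-b_0|\le\sqrt{\mathcal E(H)} .$$

If $\sigma^2\le24$, then (7) follows from $H=G$ and $\|G\|_2^2\le\mathcal E(G)$.

If $\sigma^2>24$, the event in (7) implies $|N-m|\ge\sigma^2/8$. Let $\zeta_\pm$ rise linearly from $0$ to $1$ as $\pm(N-m)$ goes from $\sigma^2/16$ to $\sigma^2/8$, and be constant elsewhere. For $H=\zeta_\pm G$, the relations above give

$$\tfrac1{16}\sigma^2\|H\|_2^2\le|b_1^2-b_0^2|\le2\sqrt{\mathcal E(H)}\,\big(\sigma\|H\|_2+\sqrt{\mathcal E(H)}\big).$$

Hence $\sigma^2\|H\|_2^2\lesssim\mathcal E(H)$, and so $\mathbb E[YH^2]\lesssim\mathcal E(H)$. Finally, $|\nabla_aH|\le|\nabla_aG|+16|G|/\sigma^2$ implies $\mathcal E(H)\lesssim\mathcal E(G)$. Adding the bounds for the two signs proves (7). ∎

For necessity, rankers with two score levels are enough.

**Lemma 4.6.** *Suppose that $C_K(Z)\le C$ for all $K$. Let $F_1,F_2$ be translates of $F$, let $\mu_1,\mu_2>0$, and let $H=\mu_1F_1+\mu_2F_2$. Let $\gamma\in[0,1]$ be the derivative of $\mu_1F_1$ as a function of $y=H$. Suppose that $H(s)<H(t)$ and $F_2(s)(1-F_2(t))>0$. Then $\gamma$ has an absolutely continuous version on $[H(s),H(t)]$, and*

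$$\int_{H(s)}^{H(t)}\gamma'(y)^2\,dy\le\frac C{\mu_2F_2(s)(1-F_2(t))}. \tag{8}$$

*Proof.* Take $\lfloor j\mu_i\rfloor$ items of type $i$, with arrival law $F_i$, and let $K=L$. Fix $\phi\in C_c^1((H(s),H(t)))$. Let $X$ be the sum of $\phi(k/j)$ over the positions $k$ that hold an item of type 1.

By the Glivenko–Cantelli theorem, $\operatorname{rank}(a)/j-H(T_a)\to0$ uniformly as $j\to\infty$. So (1) gives

$$\operatorname{Var}X\le Cj\Big(\int\phi^2\gamma\,dy+o(1)\Big).$$

Now move an item $a$ of type 2 from a time after $t$ to a time before $s$. The rank of each item that it passes increases by one. The change in $X$ is bounded and converges to $\int\phi'\gamma\,dy$. Hence

$$\operatorname{Var}\mathbb E[X\mid T_a]\ge F_2(s)(1-F_2(t))\Big(\int\phi'\gamma\,dy\Big)^2-o(1).$$

By independence, $\operatorname{Var}X\ge\sum_a\operatorname{Var}\mathbb E[X\mid T_a]$. Thus $(\int\phi'\gamma)^2$ is at most $\int\phi^2$ times the right side of (8). The Riesz representation theorem finishes the proof. ∎

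**Necessity.** Assume that $\sup_KC_K(Z)<\infty$, and let $P$ be the law of $-Z$. Fix a window $W=[s,t]$ with $0<F(s)<F(t)<1$.

*Step 1: likelihood ratios.* Apply Lemma 4.6 on $W$ with $F_2=F$, $\mu_2=1$, $F_1=F(\cdot+\theta)$, and $\mu_1=\mu$. All bounds in this step are uniform in $\theta$ and $\mu$.

Consider the plane curve traced by $(F_2,F_1)$ over $W$. In the parameter $y$, its velocity is $(1-\gamma,\gamma/\mu)$. So its log-slope $\ell\in[-\infty,\infty]$ is continuous. The log-slope does not depend on $\mu$, and $\gamma=\mu e^\ell/(1+\mu e^\ell)$.

On an arc where $\ell$ is finite, we may use $z=F_2$ as the parameter. Then (8) gives

$$\int\gamma^2(1-\gamma)^3\,\ell'(z)^2\,dz\lesssim1 .$$

Taking $\mu=e^{-i}$, we get $\int_{\{|\ell-i|\le1\}}\ell'(z)^2dz\lesssim1$ for every integer $i$. By the Cauchy–Schwarz inequality, crossing the band $[i-1,i+1]$ takes $z$-length $\gtrsim1$. The total $z$-length is at most one. So only boundedly many bands are met, and on this arc

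$$\max\ell-\min\ell\lesssim1,\qquad\int\ell'(z)^2\,dz\lesssim1. \tag{9}$$

By continuity, either (9) holds on the whole curve, or $\ell\equiv-\infty$. In the latter case $P(W+\theta)=0$. The case $\ell\equiv+\infty$ cannot occur, because $P(W)>0$.

*Step 2: a positive density.* In both cases, $P(U+\theta)\asymp P(U)P(W+\theta)$ for all Borel $U\subseteq W$. Integrating over $\theta\in\mathbb R$ gives $|U|\asymp P(U)$, where $|U|$ is Lebesgue measure. Therefore

$$P(U+\theta)\asymp|U|\,P(W+\theta).$$

If one translate of $W$ were null, so would be every overlapping translate, and hence all of $\mathbb R$. So $P$ has a positive density $\varphi$, and $\log\varphi$ has uniformly bounded essential oscillation on the translates of $W$.

*Step 3: condition (S).* Since $\varphi\asymp1$ on $W$, (9) shows that $\log\varphi(\cdot+\theta)-\log\varphi$ has a weak derivative that is bounded in $L^2(W)$, uniformly in $\theta$. The same holds for its average over $\theta\in[0,1]$. The function $\int_0^1\log\varphi(\cdot+\theta)\,d\theta$ is locally Lipschitz, so $(\log\varphi)'\in L^2(W)$. Adding back the difference bounds $(\log\varphi)'$ in $L^2(W+\theta)$ uniformly in $\theta$. This proves local absolute continuity and (S).

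*Step 4: condition (T).* Let $\delta(t)=\log(\varphi(t+1)/\varphi(t))$. Since $\varphi$ is integrable, there are points with $\delta(t_+)>0>\delta(t_-)$. For any $t$, choose $t'\in\{t_+,t_-\}$ such that $|\delta(t')-\delta(t)|\gtrsim1$. Apply Lemma 4.6 on $[0,1]$ with

$$F_1=F(t'+\cdot),\quad\mu_1=1/\varphi(t'),\qquad F_2=F(t+\cdot),\quad\mu_2=1/\varphi(t).$$

By (S), $H(1)-H(0)\lesssim1$. The function $\gamma$ starts at $1/2$ and ends at distance $\gtrsim1$ from $1/2$. So the left side of (8) is $\gtrsim1$, which means that $F(t)(1-F(t+1))\lesssim\varphi(t)$. Also $F(t+1)-F(t)\lesssim\varphi(t)$ by (S). These two bounds give (T). ∎

### 4.5 Proofs for Section 4.2

For Gumbel noise, $e^{T_a}$ is exponential with rate $\lambda_a=e^{s_a}$. Order the items so that $\lambda_1\ge\dots\ge\lambda_L$. Then

$$\alpha_a=\lambda_ae^t,\qquad o_a=e^{\alpha_a}-1,\qquad\beta_a=e^{-\alpha_a/2}\frac{\alpha_a/2}{\sinh(\alpha_a/2)}\le1,\qquad r_a=\frac{\alpha_a}{1-e^{-\alpha_a}}\ge1 .$$

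So Section 4.3 applies. In addition, $\partial_tr_a\le r_a$, and $\alpha_a\ge\alpha_b$ implies

$$0\le r_a-r_b\le\alpha_a-\alpha_b,\qquad\beta_a\le\beta_be^{-(\alpha_a-\alpha_b)/2}. \tag{10}$$

We control the Fisher information along a path by the decrease of a potential. Let $R_j=\mathbb E[\sum_br_b\xi_b\mid N=j]$, and let $R_j^a$ be the same quantity with item $a$ removed.

**Lemma 4.7.** *The sequences $R_j$ and $R_j^a$ are concave in $j$.*

*Proof.* It suffices to treat $R_j$. We have $R_{j+1}-R_j=\sum_br_b\delta_j(b)$, where

$$\delta_j(b)=\mathbb E[\xi_b\mid N=j+1]-\mathbb E[\xi_b\mid N=j]=\frac{o_bQ_j(o_{-b})}{e_j(o)e_{j+1}(o)}$$

is a probability vector. As $r_b$ increases with $o_b$, it is enough that $\delta_{j+1}(b)/\delta_j(b)$ is nonincreasing in $o_b$. This holds if $Q_{j+1}/Q_j$ is nondecreasing in each variable.

Call that variable $z$, and write $e_i$ for the polynomials in the other variables. Substituting $e_i+ze_{i-1}$ and expanding gives

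$$Q_j\,\partial_zQ_{j+1}-Q_{j+1}\,\partial_zQ_j=(e_{j+1}+2ze_j+z^2e_{j-1})\det(e_{j+l-i})_{i,l=1}^3 .$$

By the dual Jacobi–Trudi identity, the determinant is a Schur polynomial, so its coefficients are nonnegative [6]. ∎

**Lemma 4.8.** *The potential $\Phi(t,k)=\mathbb E_\nu r$ is nonincreasing in $k$, and*

$$\Phi\le1+\alpha_k+2\log k,\qquad I\le5\Phi-2\,\partial_t\Phi .$$

*Proof.* By (4), $\nu_{t,k+1}(a)/\nu_{t,k}(a)$ is proportional to $(e_k/e_{k-1})(o_{-a})$. By Newton's inequalities, $e_k/e_{k-1}$ is nondecreasing in each variable. So this ratio is nonincreasing in $o_a$, which proves the monotonicity in $k$.

Every set of $k$ items contains an item $b\ge k$, so $\sum_b\beta_b\tilde p_b\ge\beta_k$. By (4) and (10), $\nu(a)\le e^{-(\alpha_a-\alpha_k)/2}$ for $a<k$. Thus $\mathbb E_\nu e^{(\alpha-\alpha_k)/2}\le k$. Jensen's inequality and $r\le1+\alpha$ give the bound on $\Phi$.

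For the last claim, (5) gives $I=\operatorname{Var}_\nu v$, because $\partial_t\log\alpha_a=1$. Define

$$y_a=\frac1{\tilde p_a}\sum_{b\ne a}\kappa^k_{ab}(r_a-r_b).$$

Conditioning on $\xi_a$ shows that $v_a=R_{k-1}-R_{k-1}^a$ and $y_a=r_a+R^a_{k-1}-R_k$. So $v_a+y_a-r_a$ does not depend on $a$. We need three facts about $v$ and $y$.

(a) *$\mathbb E_\nu v\ge0\ge\mathbb E_\nu y$.* By (4), these means are positive multiples of

$$\sum_{a<b}\kappa_{ab}^{k-1}(\alpha_a-\alpha_b)(r_a-r_b)\quad\text{and}\quad\sum_{a<b}\kappa^k_{ab}(\beta_a-\beta_b)(r_a-r_b).$$

Their signs follow from (10).

(b) *If $v_a>0$, then $y_a\ge0$.* We have $v=0$ for $k=1$ and $y=0$ for $k=L$. For other $k$, the claim follows from Lemma 4.7, since

$$v_a=(1-\tilde q_a)(r_a+R^a_{k-2}-R^a_{k-1}),\qquad y_a=(1-\tilde p_a)(r_a+R^a_{k-1}-R^a_k).$$

(c) *$\mathbb E_\nu y_+^2\le3$.* By (10), $\beta_a(r_a-r_b)_+^2\le3\beta_b$. By (3), $\sum_b\kappa_{ab}^k\le\tilde p_a$. The Cauchy–Schwarz inequality then gives

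$$\sum_a\beta_a\tilde p_a(y_a)_+^2\le\sum_{a\ne b}\kappa^k_{ab}\beta_a(r_a-r_b)_+^2\le3\sum_b\beta_b\tilde p_b .$$

Fact (a) also implies $\mathbb E_\nu v_-^2\le I$. Combining the three facts,

$$\operatorname{Cov}_\nu(v,y)\ge\mathbb E_\nu[vy]\ge-\mathbb E_\nu[v_-y_+]\ge-\sqrt{3I}.$$

Therefore $\operatorname{Cov}_\nu(r,v)\ge I-\sqrt{3I}\ge(I-3)/2$. Finally,

$$\partial_t\Phi=\mathbb E_\nu\partial_tr-\operatorname{Cov}_\nu(r,v)\le\Phi-(I-3)/2,$$

and the claim follows from $\Phi\ge1$. ∎

**Proof of Theorem 4.2.** *Upper bound.* For $k\le K$, let $\eta(t,k)$ equal $1$ when $\alpha_k\le2\log K$ and $0$ when $\alpha_k\ge4\log K$, and be linear in $\alpha_k$ in between. Let $\eta=0$ for $k>K$. Then $|\partial_t\eta|\le2$.

By Lemma 4.8, $e^{-5s/2}I\le-2\,\partial_s(e^{-5s/2}\Phi)$, and the jumps of a nondecreasing path only lower $\Phi$. So whenever $\eta(s_0,k(s_0))>0$,

$$\int_{s_0}^{s_0+1}I(s,k(s))\,ds\le2e^{5/2}\,\Phi(s_0,k(s_0))\lesssim\log K .$$

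In any unit interval, let $s_0$ approach the first time at which $\eta>0$ on the path. This verifies the hypothesis of Lemma 4.5 with $B\lesssim\log K$.

It remains to bound $J((1-\eta)g)$. Given the order of arrivals, the increments of $e^{\tau_i}$ are independent exponential variables. For $i\le k$, the rate of the $i$-th increment is at least $(k-i+1)\lambda_k$. So $\alpha_k(\tau_k)$ is conditionally dominated by the maximum of $k$ standard exponential variables, which exceeds $2\log K$ with probability at most $1/K$. Therefore

$$\mathbb EJ((1-\eta)g)^2\le K\sum_{k\le K}\mathbb E\big[g(a_k,k)^2\,\mathbb 1\{\alpha_k(\tau_k)>2\log K\}\big]\le\|g\|^2 .$$

*Lower bound.* Let $K'=\lfloor K/2\rfloor$ and $m=\lceil\log K'\rceil$. Take $K'$ heavy items of rate $1$, and $L-K'$ identical light items of total rate $m$. Let $L\to\infty$. The law of the types at the first $K$ positions converges, so we may work with the limit.

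In the limit, the numbers of light arrivals while $i$ heavy items remain are independent geometric variables with means $m/i$. Let $Y_j$ be their sum over $j\le i\le K'$, and let $y=\lfloor\mathbb EY_m\rfloor$. The $j$-th last heavy item has position $K'-j+1+Y_j$. So the number $X$ of heavy items after position $K'+y$ satisfies

$$X\ge j\iff Y_j\ge y+j .$$

As $K\to\infty$, the variances of $Y_m$ and $Y_{2m}$ are both asymptotic to $m^2$, and the third absolute central moments of the summands add up to $O(m^2)$. By Lyapunov's theorem,

$$(Y_m-y)/m\Rightarrow\mathcal N(0,1),\qquad(Y_{2m}-y)/m\Rightarrow\mathcal N(-\log2,1).$$

Hence $\mathbb P(X<m)$ and $\mathbb P(X\ge2m)$ have positive limits. Also $\mathbb EX\le m+\mathbb E(Y_m-y)_+\lesssim m$.

Since $\mathbb EY_1\lesssim m^2$, all heavy items are in the top $K$ with probability tending to one. Take $g(a,k)=\mathbb 1\{a\text{ is heavy},\ k>K'+y\}$ in (1). The left side is $\gtrsim m^2$, and the sum on the right is at most $\mathbb EX$. So $C_K(Z)\gtrsim m$. ∎

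**Proof of Proposition 4.3.** For centered Gaussian or uniform noise, give $K$ items score zero. Give the others a common score such that their $K$ largest perturbed scores tend to zero in probability as $L\to\infty$. In the limit, the first group occupies exactly the top $X\sim\mathrm{Bin}(K,1/2)$ positions.

Let $g$ be the indicator of the first group, and let $X'$ be an independent copy of $X$. The left side of (1) is $K/4$. The sum on the right is $\mathbb E(X-X')_+\le\frac12\sqrt{K/2}$.

For Cauchy noise, give item $k\le K$ the score $-k\sqrt L$, and all other items the score $-L$. As $L\to\infty$, a Poisson number of the other items come first, followed by $1,2,\dots$ in order. The $K$ indicators $\mathbb 1\{a_k\ne k\}$ then coincide and are non-degenerate. This forces $C=K$ in (1). ∎

## 5 Weighted Click Estimators

Inequality (1) holds for every $g$, so position weights need no new argument. Suppose that the reward is $\sum_k\theta_kw(a_k,k)$ with $\theta_k\ge0$, as in the discounted cumulative gain. The proof of Proposition 3.2 gives

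$$n\operatorname{Var}\hat V_{\rm IP}\le\frac14\Big(\sum_k\theta_k\Big)^2+C\sum_k\theta_k^2\,\mathbb E\min\{\rho_k,M\}^2 .$$

The position-based and item estimators of [1] also have the form in (1) given $(x,w)$. Our upper bounds on $C$ therefore control their conditional variances as well.

## 6 Related Work

The estimators that we study are due to Li et al. [1]. Later variance analyses typically restrict the dependence between positions or set it aside. For list-level rewards, Swaminathan et al. [7] give explicit bounds when pairwise propensities are comparable to uniform ones, and Vlassis et al. [8] assume factored logging. Kiyohara et al. [9] and Jeunen and Gupta [10] compare estimators one position at a time, and the latter leave dependence across positions to future work. Minimax evaluation for single actions is studied by Wang et al. [11].

Up to normalization, $C(\pi)$ is the multi-valued form of the spectral independence constant of Anari et al. [12]. For uniformly random lists, it is at most $L/(L-1)$ by Hoeffding's variance formula [13]. Carlen et al. [14] prove an entropy analogue for uniform permutations.

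The closest result for non-uniform rankings is Hájek's variance inequality [15]. It allows arbitrary independent arrival times, but requires $g(a,k)=c_ab_k$ with $b$ monotone, and its bound involves the largest deviation of $c_a$ from its mean. Importance weights have no such structure. Lemma 4.6 uses the projection method from the same paper.

Rosén [16] showed that Pareto sampling, which corresponds to logistic noise, minimizes asymptotic variance among order sampling designs. That result concerns the unordered sample. Borga et al. [17] prove limit theorems for patterns and inversions of softmax permutations. Lemma 4.4 is a time-inhomogeneous form of the variance bound of Kipnis and Varadhan [18]. We know of no earlier characterization of the noise laws for which (1) holds uniformly.

## 7 Conclusions

The variance that a click model is guaranteed to save depends on how the logged lists were randomized. For perturbed rankers, the effective length is uniformly bounded exactly under (T) and (S). Softmax logging exceeds this by a factor of order $\log K$.

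Our results describe worst-case growth in $K$. We did not optimize the constants or run experiments, and we claim no improvement over $C\le K$ for short lists. Changing the noise also changes $\chi^2$, so logistic noise need not give the lowest variance for a particular target policy. Finally, the Gaussian lower bound uses very large catalogs, and the exact joint dependence on $K$ and $L$ in that case remains open.
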